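# Deterministic Policy Gradients Without Lipschitz Dynamics: Frozen Gaussian Perturbations and Diffuse Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search over deterministic policies presupposes that the return has a gradient. When the dynamics are also deterministic, the usual guarantees require Lipschitz transitions that expand more slowly than the discount decays. Beyond this regime the return can be fractal. We show that the dimension of the observations can replace all regularity of the dynamics.

Add to a smoothly parameterized policy one sample of a Gaussian field of order $\nu$, such as a Matérn-$\nu$ field, with arbitrarily small amplitude, and never redraw it. Suppose that each observation falls in any ball of radius $\rho$ with probability $O(\rho^D)$, with a constant that grows at most polynomially in time. Then, almost surely, the return is of class $C^\beta$ in the parameters for every $\beta<D/(2\nu)$. This holds for arbitrary Borel dynamics, bounded Borel rewards and every discount factor, with local norms polynomial in the horizon.

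For $\nu<1$, it suffices that the initial observation is $D$-dimensional and that actions move the next observation in $D$ dimensions. In that case, or under a stronger non-recurrent form of the first condition, $D>2\nu$ gives a deterministic policy gradient theorem, and $D>4\nu$ makes the residual of the advantage mean function of Kallel et al. (2024) second order. For integer $D$, the exponent $D/(2\nu)$ is optimal over decision processes with hidden state.

## 1 Introduction

Many methods for continuous control improve a deterministic policy through a local model of its return. Actor-critic methods follow the deterministic policy gradient (Silver et al., 2014), and local Bayesian Optimization (BO) fits a differentiable Gaussian process to the return. Augmented Bayesian Search (Kallel et al., 2024) combines the two. It builds the mean of the Gaussian process from the performance difference lemma, and interprets this mean as a first-order expansion with a second-order residual.

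The available theory covers only part of this picture. Kallel et al. bound the residual to first order, for Lipschitz dynamics and policies with $\gamma L_p(1+L_\pi)<1$. At $\gamma=0.99$, this lets nearby trajectories separate by about one percent per step, and it excludes discontinuous contact forces. The restriction reflects a real obstacle, since unstable systems can have fractal returns (Wang et al., 2023). The standard remedy is to draw fresh noise at every step or episode. The smooth object is then an average over the noise, and no longer the return of one deterministic policy.

In this paper, we show that a single draw is enough when the observations are diffuse. We add one sample $\sigma W$ of a Gaussian field to the policy and keep it forever. The resulting policy is deterministic, stationary and continuous, and it is continuously differentiable for a Matérn field with $\nu>1$. We prove that its return has almost $D/(2\nu)$ derivatives, where $D$ is the dimension of the law of the observations. The statement holds at all parameters at once, so it applies along any path that an optimizer takes. No Lipschitz constant or Lyapunov exponent of the dynamics enters the bounds.

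Our main contribution is this regularity theorem (Theorem 3.4), together with a matching lower bound (Theorem 4.1). For $\nu<1$, we show that one-step conditions on the initial law and the actuators suffice, because the perturbation itself keeps trajectories apart. Under those conditions, or under non-recurrence, we obtain a deterministic policy gradient theorem when $D>2\nu$ and a second-order residual when $D>4\nu$ (Theorem 3.6). Neither requires the action-value function to be continuous.

## 2 Preliminaries

### 2.1 Reinforcement Learning

A Markov Decision Process (MDP) here has a standard Borel state space $\mathcal S$, actions in $\mathbb R^d$, a Borel transition kernel $p$, an initial law $\iota$ and a Borel reward with $|r|\le1$. Transitions may be deterministic. Any squashing of the actions is part of $p$ and $r$.

The agent sees $o_t=o(s_t)$, where $o$ is a Borel map into a compact set $\mathcal O\subset\mathbb R^n$. A fully observed MDP with bounded states corresponds to $o(s)=s$. A policy is a map $\pi:\mathcal O\to\mathbb R^d$, and we abbreviate $\pi(o(s))$ to $\pi(s)$.

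For a family $\pi_\theta$ with $\theta\in\mathbb R^k$ and a discount $\gamma\in(0,1)$, let
$$
j_t(\theta)\triangleq\mathbb E^{\pi_\theta}[r(s_t,a_t)],\qquad J(\theta)\triangleq\sum_{t\ge0}\gamma^tj_t(\theta).
$$
We write $d^\pi\triangleq\sum_t\gamma^t\,\mathrm{Law}^\pi(s_t)$ for the unnormalized visitation measure, $Q^\pi$ for the action-value function, and $A^\pi(s,a)\triangleq Q^\pi(s,a)-Q^\pi(s,\pi(s))$. The **performance difference lemma** (Kakade and Langford, 2002) states that
$$
J(x)-J(\theta)=\big\langle d^{\pi_x},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\big\rangle. \tag{1}
$$
The **advantage mean function** of Kallel et al. (2024), with an exact critic, evaluates the visitation measure at the central point $\theta$ instead:
$$
m_\theta(x)\triangleq J(\theta)+\big\langle d^{\pi_\theta},A^{\pi_\theta}(\cdot,\pi_x(\cdot))\big\rangle. \tag{2}
$$
Its **residual** is $J(x)-m_\theta(x)$.

The space $C^\beta$ consists of the functions with $\lfloor\beta\rfloor$ continuous derivatives, the highest of which are Hölder of order $\beta-\lfloor\beta\rfloor$ when $\beta$ is not an integer.

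### 2.2 Frozen Gaussian Perturbations

Let $W$ be a centered Gaussian field with continuous paths $\mathcal O\to\mathbb R^d$, and let $\mathcal H$ be its reproducing kernel Hilbert space.

**Assumption 2.1 (Field of order $\nu$).** There are $\nu>0$ and $C_W$ such that every $g\in C_c^\infty(\mathbb R^n;\mathbb R^d)$ restricts to an element of $\mathcal H$, with
$$\|g\|_{\mathcal H}\le C_W\|g\|_{H^{\nu+n/2}(\mathbb R^n)}.$$

Here $H^{\nu+n/2}$ is the $L^2$ Sobolev space. Independent Matérn-$\nu$ coordinates satisfy the assumption, since this space is their reproducing kernel Hilbert space (Kanagawa et al., 2018). Their paths are $C^\alpha$ for every $\alpha<\nu$. An infinitely wide ReLU network with one hidden layer and Gaussian weights has order $3/2$ (Appendix A.7).

We study the policies
$$
\pi_\theta(z)=\mu(z)+h(\theta,z)+\sigma W(z),\qquad \sigma\in(0,1]. \tag{3}
$$
The base policy $\mu$ is any continuous function. The trainable part $h$ is any $C^\infty$ function on $\mathbb R^k\times\mathbb R^n$, such as a linear feedback or a deep network with smooth activations.

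The MDP, $\mu$ and $h$ are fixed before $W$ is drawn. All quantities in Section 2.1 are computed for the realized $W$, without averaging over it.

## 3 Smooth Returns from Rough Dynamics

### 3.1 On the Regularity of the Return

We use three alternative conditions on the observations. The first bounds their dimension from below.

**Assumption 3.1 (Diffuse observations).** There are $D>0$ and $c_0\ge0$ with the following property. For each ball $\Theta\subset\mathbb R^k$ there is $K=K(W)$, with finite moments of all orders, such that under every $\pi_\theta$ with $\theta\in\Theta$,
$$
\mathbb P(\|o_t-z\|\le\rho\mid W)\le K(t+1)^{c_0}\rho^D\qquad\text{for all }t,\ z,\ \rho>0. \tag{4}
$$

This holds if $D$ observed coordinates are unaffected by the actions and have uniformly bounded densities. A goal drawn at the start of the episode is an example.

It also holds for deterministic volume-preserving systems such as the controlled standard map on $\mathbb T^D\times\mathbb T^D$,
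$$v'=v+f(q)+a,\qquad q'=q+v',$$
with observation $q$, any Borel force $f$ and a bounded initial density. Each closed-loop step is a composition of two shears, so the density stays bounded however chaotic the motion is.

**Assumption 3.2 (Diffuse and non-recurrent observations).** Inequality (4) holds when the parameter follows any deterministic sequence in $\Theta$. It also holds with $z$ replaced by $o_u$, for every $u<t$.

For example, it suffices that $D$ observed coordinates have a uniformly bounded conditional density given the past. The third condition involves only one transition and does not refer to the closed loop.

**Assumption 3.3 (Effective actions).** The order of the field satisfies $\nu<1$, and there is $D>0$ such that, for all $z$ and $\rho>0$:

- $\mathbb P(\|o_0-z\|\le\rho)\le K_0\rho^D$ for a constant $K_0$.
- For each $M\ge1$ there is a constant $K_M$ such that, for every state $s$, every $\bar a\in\mathbb R^d$ and every $\eta\in(0,1]$, drawing $a\sim\mathcal N(\bar a,\eta^2I)$ and $s'\sim p(\cdot\mid s,a)$ gives
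$$
\mathbb P\big(\|a\|\le M,\ \|o(s')-z\|\le\rho\big)\le K_M(\rho/\eta)^D. \tag{5}
$$

For deterministic dynamics $s'=f(s,a)$, inequality (5) holds for every $D\le d$ if, for some $c_M>0$,
$$\|o(f(s,a))-o(f(s,a'))\|\ge c_M\|a-a'\|\qquad\text{whenever }\|a\|,\|a'\|\le M.$$
Indeed, the actions counted in (5) then form a set of diameter at most $2\rho/c_M$. This covers Euler steps of a fully observed mechanical system with bounded states, bounded inertia, $d$ independent actuators and arbitrary discontinuous state-dependent forces. It also holds in any MDP once $\tanh a_{t-1}$ is appended to the observation.

**Theorem 3.4.** *Suppose that Assumption 2.1 holds, together with Assumption 3.1 or 3.3. There is an exponent $c$, depending only on $D$, $\nu$ and $c_0$, such that the following holds for almost every $W$. For every $0<\beta<D/(2\nu)$ and every ball $\Theta$, there is $C=C(W)<\infty$ with*
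$$
\|j_t\|_{C^\beta(\Theta)}\le C(t+1)^c\quad\text{for all }t,\qquad
\|J\|_{C^\beta(\Theta)}\le \frac{C}{(1-\gamma)^{c+1}}\quad\text{for all }\gamma\in(0,1).
$$

Differentiating along a trajectory gives bounds that grow exponentially in $t$ for unstable systems, and gives nothing for discontinuous ones. Here the growth is polynomial in both cases. For a wide ReLU field under Assumption 3.1, the return is continuously differentiable as soon as $D>3$.

The proof writes a high moment of a finite difference of $j_t$ as an expectation over several rollouts that share $W$. If one rollout stays at distance $\rho$ from the others, a change in its parameter can be absorbed by a shift of $W$ that the others do not see. Such configurations vary smoothly on the scale $\rho^\nu$, so they cancel in a difference of high order with a smaller step. In the remaining configurations every rollout passes near another one, which costs a factor $\rho^{D/2}$ per rollout. Matching $\rho^\nu$ to the step gives the exponent $D/(2\nu)$.

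Polynomial growth also lets us remove the discount when the system mixes rapidly.

**Corollary 3.5.** *For almost every $W$ in the setting of Theorem 3.4, the following holds. If $j_t$ converges uniformly on a ball $\Theta$, faster than every power of $1/t$, then the limiting average reward belongs to $C^\beta(\Theta)$ for every $\beta<D/(2\nu)$.*

### 3.2 The Advantage Mean Function as a Taylor Expansion

The mean function (2) involves rollouts whose parameter changes during the episode. To control these, a rollout must also stay away from its own past. Assumptions 3.2 and 3.3 each provide this.

**Theorem 3.6.** *Suppose that Assumption 2.1 holds, together with Assumption 3.2 or 3.3, and that $D>2\nu$. For almost every $W$, every $\gamma\in(0,1)$ and every $\theta$, both gradients below exist and*
$$
\nabla J(\theta)=\nabla_x\big\langle d^{\pi_\theta},Q^{\pi_\theta}(\cdot,\pi_x(\cdot))\big\rangle\Big|_{x=\theta}. \tag{6}
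$$
*Moreover, for every $1<\beta<D/(2\nu)$ and every ball $\Theta$, there is $C=C(W)<\infty$ such that*
$$
|J(x)-m_\theta(x)|\le \frac{C}{(1-\gamma)^{c'}}\,\|x-\theta\|^{\min\{\beta,2\}}\qquad\text{for all }x,\theta\in\Theta,\ \gamma\in(0,1). \tag{7}
$$
*The exponent $c'$ depends only on $D$, $\nu$ and $c_0$. In particular, the residual is of second order when $D>4\nu$.*

If $Q^{\pi_\theta}$ has a bounded derivative in the action, differentiating under the integral turns (6) into the formula of Silver et al. (2014). In general only the integral is differentiable. Equation (6) also says that $\nabla m_\theta(\theta)=\nabla J(\theta)$. With an exact critic and visitation measure, the prior gradient of Augmented Bayesian Search is therefore the true gradient.

## 4 Sharpness Analysis

This section addresses three questions. **(I)** Can the exponent be improved by a better perturbation? **(II)** Is $\nu<1$ needed in Assumption 3.3? **(III)** Are the remaining hypotheses needed? The examples use hidden state, as Section 2.1 allows. We write $\mathbf e=(1,0,\dots,0)$.

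**Optimality of the Exponent.** No law on policies as regular as Matérn-$\nu$ paths achieves a better exponent.

**Theorem 4.1.** *Let $n=d=D$ be a positive integer, $\mathcal O=[0,1]^D$ and $\nu>0$. Let $\Pi$ be any law on policies that belong to $C^\alpha$ for every $\alpha<\nu$. There is an MDP with the following properties.*

1. *It satisfies (4) under every policy, with constant $K$ and $c_0=0$. If $\nu<1$, it also satisfies Assumption 3.3.*
2. *For $\Pi$-almost every $\pi$, every $\gamma$ and every $\beta>D/(2\nu)$, the return of $\pi+\theta\mathbf e$ is of class $C^\beta$ on no interval of $\theta$. If $D<2\nu$, it is nowhere differentiable.*

**Role of Roughness.** A Lipschitz policy cannot stop the dynamics from collapsing the observations.

**Proposition 4.2.** *For every $d$, $L\ge1$, $\gamma\in(0,1)$ and $\beta\in(0,1]$, there is an MDP with deterministic transitions that satisfies both inequalities of Assumption 3.3 with $D=d$, and in which the return of $\pi+\theta\mathbf e$ is $\beta$-Hölder on no interval, for every $L$-Lipschitz $\pi$.*

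A Matérn field with $\nu>1$ is $L$-Lipschitz with high probability when $L$ is large. Hence Assumption 3.3 cannot be extended to any $\nu>1$.

**Remaining Hypotheses.** In the following examples $o_0$ is uniform on the unit cube. Unspecified observations are fresh uniform draws, and unspecified rewards are zero.

- *An exceptional set of policies is unavoidable.* For any given $\pi$, the reward $\mathbf 1\{a=\pi(o)\}$ makes the return of $\pi+\theta\mathbf e$ discontinuous.
- *Randomizing an affine policy does not suffice.* Let $o_1=o_0+\mathbf e$, and pay $f(a_1-a_0)$ at time 1. The policy $z\mapsto Bz+b$ has return $\gamma f(B\mathbf e)$, where $f$ is any bounded Borel function.
- *Assumption 3.1 does not suffice for Theorem 3.6.* Let $o_1=o_0$, and pay $\min\{1,\|a_1-a_0\|\}$ at time 1. Along $\pi+\theta\mathbf e$ the return is zero, while $m_\theta(x)=2\gamma\min\{1,|x-\theta|\}$.

## 5 Related Work

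The **deterministic policy gradient** of Silver et al. (2014) assumes a transition density and a reward that are differentiable in the action. Cai et al. (2018) treat differentiable deterministic transitions under conditions on the discount or the transition Jacobians. Pirotta et al. (2015), Saleh et al. (2022) and Kallel et al. (2024) bound changes of the return under Lipschitz and contraction conditions. Beyond contraction, Wang et al. (2023) relate the Hölder exponent of the objective to the ratio of $-\log\gamma$ to the Lyapunov exponent. Our results need a perturbed policy and a dimension condition, and in exchange they need no continuity of the MDP.

**Smoothing by exploration noise** is studied by Wang et al. (2024). Montenegro et al. (2024) bound the loss from switching the noise off in Lipschitz problems, and Na and Lee (2026) smooth the Bellman equation to obtain a well-defined gradient. State-dependent exploration (Rückstieß et al., 2008) perturbs the policy by a random function of the state, as we do, but redraws it between episodes. These approaches differentiate an average over the noise, whereas we fix one realization.

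The closest mathematical precedent is **regularization by noise**. Davie (2007) and Catellier and Gubinelli (2016) show that integrating a rough function along a typical Brownian or fractional Brownian path gives a regular function of a shift. Galeati and Gubinelli (2020) show that this behavior is prevalent. For a single step with a scalar observation and $\nu<1$, our gain of $1/(2\nu)$ derivatives is this known effect. Bounding conditional variances from below is the local nondeterminism method of Berman (1973) and Pitt (1978). The new difficulty here is feedback: the field is evaluated repeatedly, at points that arbitrary dynamics choose from its earlier values.

In dynamical systems, differentiability of long-run averages is called **linear response**. It holds for uniformly hyperbolic attractors (Ruelle, 1997) and can fail for simple interval maps (Baladi, 2014). Wormell and Gottwald (2018) examine when it emerges in high dimension. For $D>2\nu$, Corollary 3.5 gives an almost sure criterion for Gaussian-perturbed systems that uses mixing and dimension, without hyperbolicity.

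## 6 Conclusion and Discussion

We have shown that one frozen Gaussian perturbation gives the return of a deterministic policy almost $D/(2\nu)$ derivatives when the observations are $D$-dimensional, however irregular the dynamics are. The exponent is optimal for integer $D$. With effective actions or non-recurrence, and with $D>4\nu$, the advantage mean function is a first-order expansion with a second-order residual.

The results have limits. They describe the perturbed policies, whose returns may differ from those of the unperturbed ones. The field is infinite-dimensional, although Lemma A.2 samples it exactly at the visited points. We have not tracked how the constants depend on the dimensions. The endpoint $\beta=D/(2\nu)$, the case $\nu=1$ of Assumption 3.3, and quantitative versions for networks of finite width remain open.

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
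- V. Baladi. Linear response, or else. *Proceedings of the ICM*, 2014.
- S. M. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*, 1973.
- Q. Cai, L. Pan and P. Tang. Deterministic policy gradients with general state transitions. arXiv:1807.03708, 2018.
- R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, 2016.
- A. M. Davie. Uniqueness of solutions of stochastic differential equations. *IMRN*, 2007.
- L. Galeati and M. Gubinelli. Prevalence of $\rho$-irregularity and related properties. arXiv:2004.00872, 2020.
- J. Johnsen. Simple proofs of nowhere-differentiability for Weierstrass's function and cases of slow growth. *J. Fourier Anal. Appl.*, 2010.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- M. Kallel, D. Basu, R. Akrour and C. D'Eramo. Augmented Bayesian policy search. *ICLR*, 2024.
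- M. Kanagawa, P. Hennig, D. Sejdinovic and B. K. Sriperumbudur. Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582, 2018.
- A. Montenegro, M. Mussi, A. M. Metelli and M. Papini. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.
- H. Na and D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228, 2026.
- M. Pirotta, M. Restelli and L. Bascetta. Policy gradient in Lipschitz Markov decision processes. *Machine Learning*, 2015.
- L. D. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.
- T. Rückstieß, M. Felder and J. Schmidhuber. State-dependent exploration for policy gradient methods. *ECML PKDD*, 2008.
- D. Ruelle. Differentiation of SRB states. *Comm. Math. Phys.*, 1997.
- E. Saleh, S. Ghaffari, T. Bretl and M. West. Truly deterministic policy optimization. *NeurIPS*, 2022.
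- D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.
- T. Wang, S. Herbert and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.
- T. Wang, S. Herbert and S. Gao. Mollification effects of policy gradient methods. *ICML*, 2024.
- C. L. Wormell and G. A. Gottwald. On the validity of linear response theory in high-dimensional deterministic dynamical systems. *J. Stat. Phys.*, 2018.

## A Proofs

**Removing the bound on the actions.** Under Assumption 3.3, fix an integer $M$ and modify the MDP so that an action of norm greater than $M$ redraws the state from $\iota$. The modified MDP satisfies (5) without the restriction $\|a\|\le M$, with constant $K_M+K_0$.

For every $W$ and every ball $\Theta$, the policies (3) with $\theta\in\Theta$ are bounded by some integer $M$. Their rollouts then agree in the two MDPs. It therefore suffices to prove our almost sure statements for each of these countably many modifications. From now on we assume (5) without the restriction.

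**Schedules.** Fix a length $H$. A *schedule* assigns an index in $\{1,2,3\}$ to each time $t<H$. A rollout with parameter $\vartheta=(\theta^1,\theta^2,\theta^3)\in\mathbb R^{3k}$ uses at each time the block that the schedule selects. Under Assumption 3.1 we allow only constant schedules. Under Assumption 3.2 or 3.3 we allow all schedules.

For a bounded Borel function $G$ of the rollout $\tau=(s_0,a_0,\dots,s_{H-1},a_{H-1})$, put
$$F_G(\vartheta)\triangleq\mathbb E^\vartheta[G(\tau)\mid W].$$

**Free rollouts.** We consider $2q$ rollouts that share $W$ and the schedule, may have different parameters, and are independent given $W$. Fix $\rho\in(0,1]$. A rollout is *free* if its observations are at distance greater than $\rho$ from those of all the other rollouts. If the schedule is not constant, we also require its own observations to be at pairwise distance greater than $\rho$.

In Sections A.1–A.4, all parameters lie in a fixed ball. Constants $C$ may depend on this ball, $h$, $\mathcal O$, the dimensions, the chosen exponents and the constants in the assumptions. They do not depend on $H$, $\rho$, $G$ or the schedule.

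### A.1 Adaptive Evaluations of the Field

**Lemma A.1.** *Let $l=\lceil\nu+n/2\rceil$. Suppose that a smooth $g$ is supported in a union of $N$ balls of radius $\rho\le1$, and that $\|\partial^\alpha g\|_\infty\le\rho^{-|\alpha|}$ for $|\alpha|\le l$. Then $\|g\|_{\mathcal H}\le C\sqrt N\rho^{-\nu}$.*

*Proof.* The support has volume at most $CN\rho^n$, so $\|g\|_{H^i}\le C\sqrt N\rho^{n/2-i}$ for $i\in\{0,l\}$. Hölder's inequality on the Fourier side gives $\|g\|_{H^w}\le\|g\|_{L^2}^{1-w/l}\|g\|_{H^l}^{w/l}$ for $w=\nu+n/2$. Apply Assumption 2.1. ∎

Fix a smooth function $\psi$ supported in the ball of radius $1/2$, with $\psi(0)=1$.

Generate the rollouts one after another. Each step queries the $d$ coordinates of $W$ at one point. Let $R_1,R_2,\ldots\in\mathcal H$ be the representers of these scalar queries, so that $\langle R_j,g\rangle$ is the queried value of $g\in\mathcal H$. Let $e_1,e_2,\dots$ be their Gram–Schmidt orthonormalization, with $e_j=0$ when $R_j$ lies in the span of its predecessors.

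**Lemma A.2.**

*(a) The joint law of the rollouts is unchanged if query $j$ is answered by $\sum_{i\le j}\langle R_j,e_i\rangle\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of the randomness of the MDP.*

*(b) Suppose that the current observation is at distance at least $\delta\in(0,1]$ from all earlier ones. Given the past and the current state, the action is Gaussian with covariance at least $(c_1\sigma\delta^\nu)^2I$, for a constant $c_1\in(0,1]$.*

*Proof.* Realize the initial states and transitions as Borel functions of independent uniform variables, and condition on these variables. Each query is then determined by the preceding answers. By induction, the law of $W$ given the first $j-1$ answers is the Gaussian law obtained by conditioning on them as if the queries had been fixed in advance. The next answer thus has mean $\sum_{i<j}\langle R_j,e_i\rangle\xi_i$ and variance $\langle R_j,e_j\rangle^2$. Here $\xi_i$ is the standardized innovation of answer $i$, or an auxiliary normal variable when $e_i=0$. This proves (a).

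For (b), let $z$ be the current observation and $v$ a unit vector. The conditional standard deviation of $v\cdot W(z)$ is the distance in $\mathcal H$ from its representer to the span of the earlier representers. The function $g=v\,\psi((\cdot-z)/\delta)$ is orthogonal to that span and satisfies $v\cdot g(z)=1$. The distance is therefore at least $1/\|g\|_{\mathcal H}$, which is at least $c_1\delta^\nu$ by Lemma A.1. ∎

### A.2 Bound on the Probability of Collisions

Set $\kappa\triangleq H^{2+c_0}$ under Assumption 3.1 or 3.2. Set $\kappa\triangleq H(H\sigma^{-D})^{1/(1-\nu)}$ under Assumption 3.3.

**Lemma A.3.** *For every $0<D'<D$, the probability that none of the $2q$ rollouts is free is at most $C(\kappa\rho^{D'})^q$.*

*Proof.* **Step 1: Ordering the rollouts.** Given an ordering, say that a rollout *hits* if it comes within $\rho$ of an earlier rollout. For a non-constant schedule, it also hits if two of its own observations are within $\rho$.

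Join two rollouts by an edge when they come within $\rho$, and order each connected component by breadth-first search. A component of size $i\ge2$ then contains at least $i-1\ge i/2$ hits. An isolated rollout that is not free is itself a hit. So if no rollout is free, some ordering has at least $q$ hits.

The joint law does not depend on the order of generation. By a union bound, it suffices to fix an ordering and $q$ indices, and to bound the probability that all of these hit.

**Step 2: Assumptions 3.1 and 3.2.** Given $W$ and the earlier rollouts, a union bound over pairs of observations shows that a rollout hits with probability at most $CKH^{2+c_0}\rho^D$. Successive conditioning bounds the probability of $q$ hits by $C\,\mathbb E[K^q](\kappa\rho^D)^q$.

**Step 3: Assumption 3.3.** Let $\mathcal F$ be generated by the earlier rollouts. We do not condition on $W$ here. For the current rollout, let $\delta_t$ be the minimum of $1$ and the distance from $o_t$ to all earlier observations, including its own. There are at most $2qH$ of these. Put
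$$M_t\triangleq\mathbb E[\delta_t^{-D'}\mid\mathcal F]\ge1.$$

If a random point $Z$ satisfies $\mathbb P(\|Z-z\|\le\varrho)\le C(\varrho/\eta)^D$ for all $\varrho>0$, then integrating the tail gives $\mathbb E\|Z-z\|^{-D'}\le C\eta^{-D'}$. The assumption on $o_0$ therefore gives $M_0\le CH$.

By Lemma A.2(b), the conditional law of $a_t$ is a mixture of laws $\mathcal N(\bar a,\eta^2I)$ with $\eta=c_1\sigma\delta_t^\nu$. Apply (5) to each earlier observation, and then use Jensen's inequality:
$$
M_{t+1}\le1+CH\sigma^{-D'}\,\mathbb E[\delta_t^{-\nu D'}\mid\mathcal F]\le CH\sigma^{-D}M_t^\nu .
$$
Since $\nu<1$, induction gives $M_t\le(CH\sigma^{-D})^{1/(1-\nu)}$ for all $t<H$. In particular, $\delta_t>0$ almost surely at each stage.

A hit requires $\delta_t\le\rho$ for some $t<H$. By Markov's inequality, its probability given $\mathcal F$ is at most $C\kappa\rho^{D'}$. Successive conditioning finishes the proof. ∎

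### A.3 Free Rollouts Depend Smoothly on Their Parameter

**Lemma A.4.** *Fix the parameters of the first $2q-1$ rollouts. Give the last one the parameter $\vartheta+uv$, where $\|v\|=1$. Let $\Gamma$ be a Borel function of the rollouts, with $|\Gamma|\le1$, that vanishes unless the last rollout is free. Then $\phi(u)\triangleq\mathbb E[\Gamma]$ is smooth and, for every $\ell\ge1$,*
$$
|\phi^{(\ell)}(u)|\le C\Lambda^\ell,\qquad\text{where }\Lambda\triangleq\sqrt H\rho^{-\nu}/\sigma\ge1.
$$

*Proof.* Let $\theta_t$ and $v_t$ be the blocks of $\vartheta$ and $v$ used at time $t$. Running $\vartheta+uv$ is the same as running $\vartheta$ and adding $U_t(u,o_t)$ to the value returned by $W$, where
$$
U_t(u,z)\triangleq\sigma^{-1}\big[h(\theta_t+uv_t,z)-h(\theta_t,z)\big].
$$
Let $\mathcal Z$ be the set of observations of the other rollouts. Let $T$ be the first time at which an observation of the last rollout violates freeness, with $T=H$ if there is none. The event $\{t<T\}$ is known before $W(o_t)$ is queried.

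**Step 1: Interpolating the shift.** We construct $g_u\in\mathcal H$ such that
$$
g_u|_{\mathcal Z}=0,\qquad g_u(o_t)=U_t(u,o_t)\ \ (t<T),\qquad \|\partial_u^ig_u\|_{\mathcal H}\le C\Lambda\ \ (0\le i\le\ell). \tag{8}
$$

For a constant schedule, $U_t=U$ does not depend on $t$. Convolve the indicator of the $\rho/2$-neighborhood of $\mathcal Z$ with a mollifier of radius $\rho/2$, and call the result $\chi$. It equals $1$ on $\mathcal Z$, vanishes at distance greater than $\rho$ from $\mathcal Z$, and satisfies $|\partial^\alpha\chi|\le C\rho^{-|\alpha|}$. Fix $\zeta\in C_c^\infty$ equal to $1$ on $\mathcal O$, and take
$$g_u=(1-\chi)\,\zeta\,U(u,\cdot).$$
The norm bound follows by applying Assumption 2.1 to $\zeta\,\partial_u^iU$ and Lemma A.1 to $\chi\zeta\,\partial_u^iU$.

For a non-constant schedule, take
$$g_u=\sum_{t<T}\psi\big((\cdot-o_t)/\rho\big)\,U_t(u,o_t).$$
The supports are disjoint and miss $\mathcal Z$, so Lemma A.1 again gives (8).

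**Step 2: Moving the shift to the innovations.** For each query $j$ that the last rollout makes at a time $t<T$, let $b_j(u)\triangleq\langle g_u,e_j\rangle$. For all other queries let $b_j=0$.

The vector $e_j$ is a linear combination of $R_1,\dots,R_j$. Hence $b_j$ depends only on the values prescribed in (8) for queries up to $j$. It is thus a smooth function of $u$ that is known before answer $j$, even when $g_u$ depends on later observations. Bessel's inequality gives
$$
\sum_j|b_j^{(i)}(u)|^2\le C\Lambda^2\qquad(0\le i\le\ell). \tag{9}
$$

For every query before time $T$ we have $\sum_{i\le j}\langle R_j,e_i\rangle b_i(u)=\langle R_j,g_u\rangle$. Run the construction of Lemma A.2(a) with parameter $\vartheta$ for the last rollout. Replacing each $\xi_j$ by $\xi_j+b_j(u)$ leaves the other rollouts unchanged, and reproduces the rollout with parameter $\vartheta+uv$ until freeness fails.

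Since $\Gamma=0$ when freeness fails, $\phi(u)=\mathbb E_u[\Gamma]$, where under $\mathbb P_u$ the innovation $\xi_j$ has conditional law $\mathcal N(b_j(u),1)$. As $b_j(0)=0$,
$$
\phi(u)=\mathbb E_0\big[\Gamma e^{\mathcal L(u)}\big],\qquad \mathcal L(u)\triangleq\sum_j\Big(b_j(u)\xi_j-\tfrac12b_j(u)^2\Big).
$$

**Step 3: Differentiating the likelihood.** There are finitely many innovations and (9) is a deterministic bound, so we may differentiate under the expectation. For $i\ge1$,
$$
\mathcal L^{(i)}=\sum_jb_j^{(i)}(\xi_j-b_j)-\frac12\sum_{w=1}^{i-1}\binom iw\sum_jb_j^{(w)}b_j^{(i-w)}.
$$
Under $\mathbb P_u$, the first sum is a martingale with conditionally Gaussian increments and total conditional variance at most $C\Lambda^2$. It is therefore sub-Gaussian at scale $C\Lambda$. The second term is absent for $i=1$ and is at most $C\Lambda^2$ otherwise. Thus $\|\mathcal L^{(i)}\|_{L^\ell(\mathbb P_u)}\le C\Lambda^i$.

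Finally, $e^{-\mathcal L}\partial_u^\ell e^{\mathcal L}$ is a finite sum of products $\mathcal L^{(i_1)}\cdots\mathcal L^{(i_w)}$ with $i_1+\dots+i_w=\ell$. Hölder's inequality under $\mathbb P_u$ gives the claim. ∎

### A.4 Regularity at Every Parameter

**Proposition A.5.** *Let $G$ be Borel with $|G|\le1$, let $0<\beta<D/(2\nu)$, and let $\mathcal B\subset\mathbb R^{3k}$ be a ball. Then $F_G\in C^\beta(\mathcal B)$ almost surely, and*
$$
\mathbb E\|F_G\|_{C^\beta(\mathcal B)}\le CA,\qquad\text{where }A\triangleq\sqrt\kappa\,\big(\sqrt H/\sigma\big)^{D/(2\nu)}. \tag{10}
$$

*Proof.* Choose $D'<D$ and $\beta_1$, then an integer $q$, then an integer $\ell$, so that
$$
\beta<\beta_1<\frac{D'}{2\nu},\qquad \beta+\frac{3k}{2q}<\beta_1,\qquad \ell\Big(1-\frac{2\nu\beta_1}{D'}\Big)\ge2q\beta_1.
$$
Write $F=F_G$ and $\Delta_y^\ell F(\vartheta)\triangleq\sum_{j=0}^\ell w_jF(\vartheta+jy)$, where $w_j=(-1)^{\ell-j}\binom\ell j$ and $0<\|y\|\le1$.

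**Step 1: Moments of finite differences.** By conditional independence,
$$
\mathbb E\big[(\Delta_y^\ell F(\vartheta))^{2q}\big]=\sum_{j_1,\dots,j_{2q}}\Big(\prod_iw_{j_i}\Big)\,\mathbb E\Big[\prod_iG(\tau_i)\Big],
$$
where $\tau_i$ has parameter $\vartheta+j_iy$. Split each expectation according to the smallest index of a free rollout, with one more term for the event that none is free. Lemma A.3 bounds this last term.

For the term in which the smallest free index is $i$, fix all $j_{i'}$ with $i'\ne i$, and generate $\tau_i$ last. The sum over $j_i$ is then an $\ell$-th difference, with step $\|y\|$, of a function $\phi$ as in Lemma A.4. Its absolute value is at most $\|y\|^\ell\sup|\phi^{(\ell)}|$. Therefore
$$
\mathbb E\big[(\Delta_y^\ell F(\vartheta))^{2q}\big]\le C(\kappa\rho^{D'})^q+C(\varepsilon\rho^{-\nu})^\ell,\qquad\text{where }\varepsilon\triangleq\|y\|\sqrt H/\sigma.
$$
If $\varepsilon\le1$, take $\rho=\varepsilon^{2\beta_1/D'}$. Both terms are then at most $C\kappa^q\varepsilon^{2q\beta_1}$. If $\varepsilon>1$, the same bound on the moment follows from $|F|\le1$. Hence
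$$
\big(\mathbb E|\Delta_y^\ell F(\vartheta)|^{2q}\big)^{1/(2q)}\le CA\|y\|^{\beta_1}. \tag{11}
$$

**Step 2: Proof of (10) when $F$ is almost surely continuous.** This is the usual argument for the Besov embedding. Let $\varphi$ be a mollifier supported in the unit ball of $\mathbb R^{3k}$, and set
$$
S_iF(\vartheta)\triangleq\int\varphi(y)\sum_{j=1}^\ell(-1)^{j+1}\binom\ell jF(\vartheta+j2^{-i}y)\,dy.
$$
Each $S_i$ is convolution with a fixed smooth compactly supported kernel of integral one, rescaled by $2^{-i}$. Moreover,
$$F-S_iF=(-1)^\ell\int\varphi(y)\,\Delta^\ell_{2^{-i}y}F\,dy.$$
Let $\mathcal B'$ be $\mathcal B$ with its radius increased by $\ell$. Applying (11) on $\mathcal B'$ gives
$$\mathbb E\|(S_{i+1}-S_i)F\|_{L^{2q}(\mathcal B')}\le CA\,2^{-i\beta_1}.$$
For any function $f$, differentiating the kernel and using Hölder's inequality gives
$$
\|(S_{i+1}+S_i)f\|_{C^\beta(\mathcal B)}\le C\,2^{i(\beta+3k/(2q))}\|f\|_{L^{2q}(\mathcal B')}.
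$$
The operators commute, and $S_i^2F\to F$ pointwise when $F$ is continuous. So
$$F=S_0^2F+\sum_{i\ge0}(S_{i+1}+S_i)(S_{i+1}-S_i)F.$$
The first term has $C^\beta$ norm at most $C$. By the choice of $q$, the expected norms of the others sum to at most $CA$. This proves (10) for such $F$.

**Step 3: Continuity for every Borel $G$.** Let $\mathcal V$ be the vector space of bounded Borel $G$ for which $F_G$ is almost surely continuous on $\mathbb R^{3k}$. It contains the constants.

The space $\mathcal V$ is closed under bounded pointwise limits. Indeed, if $G_i\in\mathcal V$ and $G_i\to G$ boundedly, then $F_{G_i}\to F_G$ at every parameter. Fix $0<\beta_0<\min\{1,D/(2\nu)\}$. Step 2 and Fatou's lemma give $\liminf_i\|F_{G_i}\|_{C^{\beta_0}(\mathcal B)}<\infty$ almost surely. Thus $F_G$ is almost surely Hölder on every ball.

We now use induction on $H$. Let $t=H-1$, and consider
$$G=f(s_0,a_0,\dots,s_t)\,g(a_t),$$
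with $f$ bounded Borel and $g$ bounded Lipschitz. For each $\omega\in C(\mathcal O)$, the map
$$
\vartheta\mapsto\mathbb E^\vartheta[f\,\omega(o_t)\mid W] \tag{12}
$$
is almost surely continuous. For $t=0$ it is constant. For $t\ge1$, integrating out $s_t$ leaves a bounded Borel function of a rollout of length $H-1$, and the induction hypothesis applies.

Since $C(\mathcal O)$ is separable, almost surely (12) is continuous for all $\omega$ simultaneously. The map $\vartheta\mapsto g\circ\pi_{\theta_t}$ is continuous into $C(\mathcal O)$, and (12) is Lipschitz in $\omega$ uniformly in $\vartheta$. Hence $G\in\mathcal V$.

These products are closed under multiplication and generate the Borel $\sigma$-field. By the functional monotone class theorem, $\mathcal V$ contains every bounded Borel function. Step 2 now applies to all of them. ∎

### A.5 Proofs of the Main Results

By (10), there is $c_2$, depending only on $D$, $\nu$ and $c_0$, such that $\mathbb E\|F_G\|_{C^\beta(\mathcal B)}\le CH^{c_2}$ for fixed $\sigma$. It suffices to treat countably many exponents $\beta$ and balls.

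**Proof of Theorem 3.4.** Take a constant schedule, $H=t+1$ and $G=r(s_t,a_t)$. The series $\sum_t(t+1)^{-c_2-2}\|j_t\|_{C^\beta(\Theta)}$ has finite expectation, so it is finite almost surely. This gives the first bound with $c=c_2+2$. The second follows from $\sum_t\gamma^t(t+1)^c\le C(1-\gamma)^{-c-1}$. ∎

**Proof of Corollary 3.5.** Take non-integer exponents $\beta<\beta'<D/(2\nu)$. Apply the interpolation inequality
$$\|f\|_{C^\beta}\le C\|f\|_\infty^{1-\beta/\beta'}\|f\|_{C^{\beta'}}^{\beta/\beta'}$$
to $f=j_{t+1}-j_t$. The first factor decays faster than every power of $1/t$, and the second grows at most polynomially. Hence $j_t$ converges in $C^\beta(\Theta)$. ∎

**Proof of Theorem 3.6.** Define
$$
\Psi(\theta^1,\theta^2,\theta^3)\triangleq\big\langle d^{\pi_{\theta^1}},Q^{\pi_{\theta^3}}(\cdot,\pi_{\theta^2}(\cdot))\big\rangle=\sum_{0\le u\le t}\gamma^tj_{u,t}(\theta^1,\theta^2,\theta^3).
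$$
Here $j_{u,t}$ is the expected reward at time $t$ when $\theta^1$ is used before time $u$, $\theta^2$ at time $u$, and $\theta^3$ afterwards.

By Proposition A.5, the series $\sum_{u\le t}(t+1)^{-c_2-3}\|j_{u,t}\|_{C^\beta(\Theta^3)}$ is finite almost surely. Therefore $\|\Psi\|_{C^\beta(\Theta^3)}\le C(W)(1-\gamma)^{-c'}$ for all $\gamma$, with $c'=c_2+3$.

Equations (1) and (2) read
$$
J(x)-J(\theta)=\Psi(x,x,\theta)-\Psi(x,\theta,\theta),\qquad m_\theta(x)-J(\theta)=\Psi(\theta,x,\theta)-\Psi(\theta,\theta,\theta).
$$
Let $x_u=\theta+u(x-\theta)$, and let $\nabla_2$ be the gradient in the second argument. Subtracting gives
$$
J(x)-m_\theta(x)=\int_0^1\big\langle\nabla_2\Psi(x,x_u,\theta)-\nabla_2\Psi(\theta,x_u,\theta),\,x-\theta\big\rangle\,du.
$$
Since $\nabla_2\Psi$ is Hölder of order $\min\{\beta-1,1\}$, this proves (7). The residual is thus $o(\|x-\theta\|)$. It follows that $\nabla J(\theta)=\nabla_2\Psi(\theta,\theta,\theta)$, which is (6). ∎

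### A.6 Proofs of the Lower Bounds

**Proof of Theorem 4.1.**

**Step 1: The MDP.** Let $L=\lceil\nu\rceil$. Choose a sequence $\alpha_i$ of rationals in $(0,\nu)$ in which each such rational appears infinitely often. Choose integers $N_i\ge2^i$ so that $\lambda_i\triangleq N_i^{\alpha_i}$ satisfies $\lambda_{i+1}\ge2\lambda_i$.

The initial state contains a hidden index $i$, drawn with probability $w_i\propto i^{-2}$, and an independent uniform point $z\in[0,1)^D$. Let $g$ be the lower corner of the cube of the grid $N_i^{-1}\mathbb Z^D$ that contains $z$. The first $L$ observations are
$$o_{j-1}=g+\tfrac jL(z-g),\qquad j=1,\dots,L,$$
and later ones are fresh uniform points. The state records the time and the first $L$ actions. The only reward is paid at time $L-1$ and equals
$$
\epsilon_{i,g}\cos(\lambda_iY),\qquad Y\triangleq\sum_{j=1}^L(-1)^{j+1}\binom Lj\,\mathbf e\cdot a_{j-1},
$$
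for signs $\epsilon_{i,g}$ chosen below.

Every observation has density at most $L^D$, which gives (4). If $\nu<1$, then $L=1$ and every transition produces a fresh uniform observation, so Assumption 3.3 holds too.

**Step 2: The return is a lacunary series.** Under $\pi+\theta\mathbf e$ we have $Y=\theta+Y_{\pi,i}(z)$. Up to sign, $Y_{\pi,i}(z)-\mathbf e\cdot\pi(g)$ is an $L$-th difference of $\mathbf e\cdot\pi$ with step $(z-g)/L$. It is therefore $O(N_i^{-\alpha'})$ for every $\alpha'<\nu$, uniformly in $z$. The return is
$$
J(\theta)=\gamma^{L-1}\sum_iw_i\,\mathrm{Re}\big(Z_ie^{\mathrm i\lambda_i\theta}\big),\qquad Z_i=\sum_g\epsilon_{i,g}Z_{i,g},
$$
where $Z_{i,g}$ is the integral of $e^{\mathrm i\lambda_iY_{\pi,i}}$ over the cube with corner $g$.

Fix a rational $\alpha\in(0,\nu)$. Along the indices with $\alpha_i=\alpha$, the phase varies by $o(1)$ on each cube. Hence $|Z_{i,g}|\ge N_i^{-D}/2$ for all $g$ and all large such $i$.

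**Step 3: Choosing the signs.** Draw the signs independently and uniformly. For these indices,
$$\mathbb E|Z_i|^2\ge N_i^{-D}/4,\qquad \mathbb E|Z_i|^4\le3(\mathbb E|Z_i|^2)^2.$$
By the Paley–Zygmund inequality, $|Z_i|\ge N_i^{-D/2}/4$ with probability at least $3/16$. For fixed $\pi$ these events are independent, so infinitely many of them occur almost surely. By Fubini's theorem, we can fix signs for which this holds for $\Pi$-almost every $\pi$ and every rational $\alpha\in(0,\nu)$.

**Step 4: Excluding regularity.** We use the classical argument for lacunary series (see Johnsen, 2010). Let $\beta>D/(2\nu)$. Suppose that
$$|J(\theta_0+u)-P(u)|\le C|u|^\beta$$
near $u=0$, for some $\theta_0$ and some polynomial $P$ of degree at most $\beta$. Since $J$ is bounded, the estimate extends to all $u$ with a larger constant.

Choose a Schwartz function $\omega$ such that $\int\omega(u)e^{\mathrm i\xi u}du$ equals $1$ at $\xi=1$ and vanishes outside $(1/2,2)$. It annihilates polynomials and isolates one frequency, so
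$$
\tfrac12\gamma^{L-1}w_i|Z_i|=\Big|\int\omega(u)\,J(\theta_0+u/\lambda_i)\,du\Big|\le C\lambda_i^{-\beta}.
$$
Take a rational $\alpha<\nu$ with $\alpha\beta>D/2$. Step 3 then gives $N_i^{\alpha\beta-D/2}\le Ci^2$ infinitely often, which contradicts $N_i\ge2^i$.

This rules out $C^\beta$ regularity on any interval. When $D<2\nu$, the case $\beta=1$ rules out differentiability at any point. ∎

**Proof of Proposition 4.2.** Choose $B>\gamma^{-2}$ with $\gamma B^\beta>1$. Let $o_0$ be uniform on $[-1,1]^d$, and let
$$o_{t+1}=\tanh(a_t)/(3BL)$$
coordinatewise. Both inequalities of Assumption 3.3 hold with $D=d$. The state also records the time. Pay $\cos(B^t\,\mathbf e\cdot a_t)$ when $t$ is a power of two, and nothing otherwise.

Under $\pi+\theta\mathbf e$, the actions satisfy $a_{t+1}=f(a_t)+\theta\mathbf e$, where $f$ is $1/(3B)$-Lipschitz. Let $a^*(\theta)$ be the fixed point. Then $\|a_t-a^*(\theta)\|\le2L\sqrt d\,(3B)^{-t}$. Both $a_t$ and $a^*$ are $3/2$-Lipschitz in $\theta$. Hence $\mathbf e\cdot a^*(\theta)-\theta$ is $1/2$-Lipschitz, and $\mathbf e\cdot a^*$ increases with slope at least $1/2$.

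Let $t$ be a large power of two. Every interval of length $13B^{-t}$ contains points $\theta$ and $\theta'$ at which $\cos(B^t\,\mathbf e\cdot a^*)$ equals $1$ and $-1$. At these points $j_t(\theta)-j_t(\theta')\ge1$.

Earlier reward times are at most $t/2$, so they contribute $O(B^{-t/2})$ to $J(\theta)-J(\theta')$. Later ones are at least $2t$, so they contribute $O(\gamma^{2t})$. Both contributions are $o(\gamma^t)$, and therefore $J(\theta)-J(\theta')\ge\gamma^t/2$. Since $\gamma^tB^{\beta t}\to\infty$, the return is $\beta$-Hölder on no interval. ∎

### A.7 Wide ReLU Networks Have Order 3/2

We verify Assumption 2.1 by the standard ridge representation (see Bach, 2017). The coordinates of the field are independent, with covariance $\mathbb E[(w\cdot z+b)_+(w\cdot z'+b)_+]$ for standard Gaussian $(w,b)$. Their increments have variance at most $\|z-z'\|^2$, so the field has a continuous version.

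By homogeneity, the covariance equals
$$\int_{\mathbb S^{n-1}\times\mathbb R}(w\cdot z-b)_+(w\cdot z'-b)_+\,\varpi(b)\,dw\,db$$
for a continuous positive weight $\varpi$. Let $\mathcal O$ lie in the ball of radius $R$ about the origin. Any superposition $\int c(w,b)(w\cdot z-b)_+\,dw\,db$ over $|b|\le R+1$ then has $\mathcal H$-norm at most $C\|c\|_{L^2}$.

For scalar $g\in C_c^\infty$, Fourier inversion in polar coordinates gives $g(z)=\int g_w(w\cdot z)\,dw$, where $\widehat{g_w}(t)=c_n|t|^{n-1}\widehat g(tw)$. Plancherel's theorem gives
$$\int\|g_w\|_{H^2(\mathbb R)}^2\,dw\le C\|g\|_{H^{(n+3)/2}}^2.$$
On $[-R,R]$, Taylor's formula writes $g_w(u)$ as $\int_{-R}^Rg_w''(b)(u-b)_+\,db$ plus an affine function with coefficients at most $C\|g_w\|_{H^2}$. The units with $b\in[-R-1,-R]$ reproduce this affine part with coefficients of the same order. Hence $\|g\|_{\mathcal H}\le C\|g\|_{H^{3/2+n/2}}$. ∎
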